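# The exact rate of weak dependence in the multivariate empirical central limit theorem, with an application to copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan, Fermanian and Lang proved a functional central limit theorem for the empirical process of $d$-dimensional stationary sequences whose weak dependence coefficients satisfy $\eta_r=O(r^{-a})$ with $a>d+\sqrt{1+d^2}$. We determine all the nonincreasing rates for which this theorem is true. In every dimension, they are those for which $\sum_r\eta_r<\infty$ and $\sum_{r=n}^{n^2}\sqrt{\eta_r/r}\to0$. Thus $\eta_r=o(r^{-1}\log^{-2}r)$ is sufficient, while $\eta_r=O(r^{-1}\log^{-2}r)$ is not. The result covers the sequential process and arbitrary marginal distributions, and it applies to the empirical copula process.

**Keywords:** Empirical process, multivariate FCLT, weak dependence, copulas.

**AMS classification:** 60F17, 60G10, 62G30.

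## 1. Introduction

This paper concerns the amount of dependence that the empirical central limit theorem can tolerate. Dependence is measured in the manner of Doukhan and Louhichi [10], by covariances between Lipschitz functions of the past and of the future. Doukhan, Fermanian and Lang [9, Theorem 1] apply such functions to indicators of quadrants. They obtain the convergence of the empirical process in dimension $d$ when the coefficients are $O(r^{-a})$ with $a>d+\sqrt{1+d^2}$.

Slower rates are known to suffice for other coefficients. Under strong mixing, which implies the condition of [9], any exponent $a>1$ works in all dimensions: see Rio [18, Theorem 7.3], and Bücher [3] and Dedecker et al. [6] for sequential versions. Under absolute regularity, the rate $r^{-1}\log^{-b}r$, $b>2$, of Doukhan, Massart and Rio [12] was relaxed to summability by Rio [17]. Non-mixing sequences in $\mathbb R^d$ are treated by Dedecker and Prieur [8] and by Durieu and Tusche [13]. For $d=1$, Dedecker [5] reaches $a>1$ with a coefficient of a different kind, in which the supremum over thresholds is inside the expectation; see also [7].

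We keep the dependence condition of [9] and give a necessary and sufficient condition on its rate. The dimension plays no role in it. In contrast with absolute regularity, summability is not enough: it gives the finite dimensional convergence, but not tightness.

Section 2 gives the definitions, some examples and the main results. Section 3 deals with copulas. The proofs are in Section 4.

## 2. Definitions and main result

### 2.1. Weak dependence

A *rate* is a positive nonincreasing sequence $\eta=(\eta_r)_{r\ge1}$ with limit zero. Lipschitz moduli refer to the norm $\|\cdot\|_1$, vectors are compared coordinatewise, and stationarity is strict.

**Definition 1** ([9, condition (9)]). *A stationary sequence $(\mathbf Y_i)_{i\in\mathbb Z}$ in $\mathbb R^d$ satisfies $\mathcal D(\eta)$ if*

$$\Big|\operatorname{cov}\Big(f\big((\mathbf 1\{\mathbf Y_{i_l}\le s_l\})_{l\le u}\big),\,g\big((\mathbf 1\{\mathbf Y_{j_l}\le t_l\})_{l\le v}\big)\Big)\Big|\le(u\operatorname{Lip}f+v\operatorname{Lip}g)\,\eta_r\tag{1}$$

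*for all $r\ge1$, all $i_1\le\dots\le i_u$ and $j_1\le\dots\le j_v$ with $j_1-i_u\ge r$, all $s_l,t_l\in\mathbb R^d$, and all Lipschitz functions $f,g$ bounded by 1.*

As in [9], indices may be repeated. For general bounded $f$ and $g$, the bound becomes $(u\|g\|_\infty\operatorname{Lip}f+v\|f\|_\infty\operatorname{Lip}g)\eta_r$.

### 2.2. Examples

1. **Coupling.** Suppose that some sequence $(\mathbf Y_i^*)_{i\ge1}$, independent of $(\mathbf Y_i)_{i\le0}$, satisfies
$$\sup_x\mathbb P\big(\mathbf 1\{\mathbf Y_i\le x\}\ne\mathbf 1\{\mathbf Y_i^*\le x\}\big)\le\eta_i,\qquad i\ge1.\tag{2}$$
Then $\mathcal D(2\eta)$ holds. Indeed, take $i_u=0$ in (1). Replacing $\mathbf Y$ by $\mathbf Y^*$ inside $g$ makes the covariance vanish, and changes it by at most $2v\operatorname{Lip}(g)\eta_r$.

2. **Strong mixing.** The oscillation of $g$ on $\{0,1\}^v$ is at most $v\operatorname{Lip}g$. Hence $\mathcal D(\eta)$ holds whenever the mixing coefficients satisfy $2\alpha_r\le\eta_r$.

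3. **Lipschitz weak dependence.** Let $\mathbf Y$ have uniform marginals and be $\eta$-dependent in the sense of [10], with nonincreasing coefficients $\eta_{Y,r}$. By [9, Lemma 2.1], (1) holds with $\eta_r=3(d\eta_{Y,r})^{1/2}$. Markov, Bernoulli shift and LARCH examples of this notion are given in [9, Section 2.2].

### 2.3. Multivariate empirical central limit theorem

Let $F$ be the cdf of $\mathbf Y_0$. The sequential empirical process and the empirical process are

$$\mathbb K_n(s,x)=\frac1{\sqrt n}\sum_{i=1}^{\lfloor ns\rfloor}\big(\mathbf 1\{\mathbf Y_i\le x\}-F(x)\big),\qquad B_n=\mathbb K_n(1,\cdot).$$

Let $\mathbb K$ be a centered Gaussian process with

$$\operatorname{cov}(\mathbb K(s,x),\mathbb K(s',x'))=(s\wedge s')\sum_{i\in\mathbb Z}\operatorname{cov}(\mathbf 1\{\mathbf Y_0\le x\},\mathbf 1\{\mathbf Y_i\le x'\}),$$

and let $\mathbb B=\mathbb K(1,\cdot)$. We consider two conditions on the rate:

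$$\text{(A)}\quad\sum_{r\ge1}\eta_r<\infty,\qquad\qquad\text{(B)}\quad\lim_{n\to\infty}\sum_{r=n}^{n^2}\sqrt{\frac{\eta_r}{r}}=0.$$

**Theorem 1.** *Let $d\ge1$ and let $\mathbf Y$ be a stationary sequence in $[0,1]^d$, with uniform marginals, that satisfies $\mathcal D(\eta)$. Under (A) and (B), $\mathbb K$ has a continuous version and $\mathbb K_n$ converges to it in distribution in $\ell^\infty([0,1]^{d+1})$. In particular, $B_n$ converges to $\mathbb B$ in the Skorohod space $D([0,1]^d)$.*

Both conditions are necessary.

**Theorem 2.** *Let $d\ge1$ and let $\eta$ be a rate. In each case below, there is a stationary sequence in $[0,1]^d$, with uniform marginals, that satisfies $\mathcal D(\eta)$ and has the stated property.*

*(i) If (A) fails: the variables $B_n(1/2,1,\dots,1)$ are not tight.*

*(ii) If (B) fails: for some $c>0$,*
$$\limsup_n\mathbb P\big(B_n(\cdot,1,\dots,1)\text{ has a jump of size at least }c\big)\ge1/4 .$$

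*In neither case does $B_n$ converge in distribution to a continuous process.*

**Remark 1.** Conditions (A) and (B) hold if $r\log^2(r)\,\eta_r\to0$, and so for every exponent $a>1$. For $\eta_r=c\,r^{-1}\log^{-2}(r+1)$, (A) holds but the limit in (B) is $\sqrt c\log2$, so the theorem fails however small $c$ is. Conversely, (B) does not imply (A): take $n_k=2^{2^k}$ and $\eta_r=1/(kn_k)$ for $n_{k-1}<r\le n_k$.

**Remark 2.** In example 3, Theorem 1 applies when $\eta_{Y,r}=o(r^{-2}\log^{-4}r)$, whereas [9, Theorem 1] needs an exponent above $2(d+\sqrt{1+d^2})$. Theorem 2 concerns the class defined by (1). We do not claim optimality within the subclasses of examples 2 and 3.

The marginal distributions need not be uniform, or even continuous.

**Corollary 1.** *If a stationary sequence in $\mathbb R^d$ satisfies $\mathcal D(\eta)$, and (A) and (B) hold, then $\mathbb K_n$ converges in distribution in $\ell^\infty([0,1]\times\mathbb R^d)$ to a tight version of $\mathbb K$.*

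## 3. Application to copula processes

Let $(\mathbf X_i)$ be stationary, with continuous marginal cdfs $F_1,\dots,F_d$ and copula $C$. Let $F_n$ be the empirical cdf and $F_{n,j}$ its marginals. The empirical copula is $C_n(\mathbf u)=F_n(F_{n,1}^{-1}(u_1),\dots,F_{n,d}^{-1}(u_d))$. Let $\mathbb B$ be the Gaussian process associated with $\mathbf Y_i=(F_j(X_{i,j}))_{j\le d}$. We use the smoothness assumption of Segers [20].

**Theorem 3.** *Assume that $\mathbf X$ satisfies $\mathcal D(\eta)$, that (A) and (B) hold, and that each $\partial_jC$ exists and is continuous on $\{\mathbf u\in[0,1]^d:0<u_j<1\}$. Then $\sqrt n(C_n-C)$ converges in distribution in $\ell^\infty([0,1]^d)$ to*

$$\mathbb G(\mathbf u)=\mathbb B(\mathbf u)-\sum_{j=1}^d\partial_jC(\mathbf u)\,\mathbb B(1,\dots,1,u_j,1,\dots,1),$$

*where $\partial_jC(\mathbf u)$ is taken to be 0 if $u_j\in\{0,1\}$.*

## 4. Proofs

From now on, $C$ denotes a constant that may change from line to line. Unless otherwise stated, it depends only on $d$ and $\eta$.

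Put $\varepsilon_T=\sqrt{T\eta_T}$. Sums over $T$ always run over powers of 2. By monotonicity,

$$\sum_{T\le r<2T}\sqrt{\eta_r/r}\le\varepsilon_T\le2\sum_{T/2<r\le T}\sqrt{\eta_r/r}.$$

For fixed $0<a<b$, a range $[n^a,n^b]$ is covered by a bounded number of ranges $[m,m^2]$ with $m$ a power of 2. Hence (B) is equivalent to each of the following:

$$\sum_{\sqrt n\le T\le n}\varepsilon_T\to0\ \text{ along the powers of 4},\qquad\qquad\gamma_n:=\sum_{n^{1/4}\le T\le n}\varepsilon_T\to0.\tag{3}$$

Similarly, (A) is equivalent to $\sum_T\varepsilon_T^2<\infty$, and it implies $r\eta_r\to0$.

### 4.1. Proof of theorem 1

#### 4.1.1. Covariance inequalities

In the next lemma, $f$ and the $f_l$ are evaluated at $(\mathbf Y_{i_1},\dots,\mathbf Y_{i_u})$, and $g$ and the $g_l$ at $(\mathbf Y_{j_1},\dots,\mathbf Y_{j_v})$, with indices as in (1).

**Lemma 4.1.** *(a) If $f$ and $g$ are bounded and Lipschitz, then*
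$$|\operatorname{cov}(f,g)|\le d\,(u\|g\|_\infty\operatorname{Lip}f+v\|f\|_\infty\operatorname{Lip}g)\,\eta_r .$$

*(b) Let $f_1,\dots,f_N$ take values in $[-1,1]$ and satisfy $\sum_l|f_l(x)-f_l(x')|\le L\|x-x'\|_1$ for all $x,x'$. Assume the same of $g_1,\dots,g_N$. Then*
$$\frac1N\sum_{l=1}^N|\operatorname{cov}(f_l,g_l)|\le2\big(d(u+v)L\eta_r\big)^{1/2}N^{-1/4}.$$

*Proof.* (a) Replace each coordinate $Y_{i,j}$ by $1-p^{-1}\sum_{l=1}^p\mathbf 1\{Y_{i,j}\le l/p\}$, which is within $1/p$ of it. Then $f$ becomes a function of $udp$ indicators with modulus at most $\operatorname{Lip}(f)/p$, and similarly for $g$. Apply (1) and let $p\to\infty$.

(b) We use random signs, as Rio [18] does for strongly mixing sequences. Let $s_l$ be the sign of $\operatorname{cov}(f_l,g_l)$, and let the $\sigma_l$ be independent symmetric signs, independent of $\mathbf Y$. With $U=\sum\sigma_ls_lf_l$ and $V=\sum\sigma_lg_l$,

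$$\sum_l|\operatorname{cov}(f_l,g_l)|=\mathbb E\operatorname{cov}(U,V\mid\sigma).$$

We have $\mathbb EU^2\le N$ and $\mathbb EU^4\le3N^2$, and likewise for $V$. Let $\bar U,\bar V$ be the projections of $U,V$ on $[-b,b]$. Since $|U-\bar U|\le U^2/(4b)$, the Cauchy–Schwarz inequality shows that passing to $\bar U,\bar V$ changes the right side by at most $N^{3/2}/b$. By (a), $|\operatorname{cov}(\bar U,\bar V\mid\sigma)|\le d(u+v)Lb\eta_r$. Optimize over $b$. □

Let $Z_i$ be a linear combination, with coefficients in $[-1,1]$, of finitely many variables $\mathbf 1\{\mathbf Y_i\le x_l\}-F(x_l)$. Under (A), for every finite $I\subset\mathbb Z$ and every $p\ge1$,

$$\mathbb E\Big(\sum_{i\in I}Z_i\Big)^2\le C|I|,\qquad\mathbb E\Big(\sum_{i=1}^pZ_i\Big)^4\le C\Big(p^2+p\sum_{r\le p}r^2\eta_r\Big),\tag{4}$$

where $C$ also depends on the number of terms in the combination. The first bound is immediate. The second follows by the method of [10]. If $i\le j\le k\le l$ have largest gap $r\ge1$, then $|\mathbb EZ_iZ_jZ_kZ_l|\le C\eta_r+|\mathbb EZ_iZ_j|\,|\mathbb EZ_kZ_l|$, and there are at most $3p(r+1)^2$ such quadruples.

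The marginals being uniform, $\mathbb E|\mathbf 1\{\mathbf Y_0\le x\}-\mathbf 1\{\mathbf Y_0\le x'\}|\le\|x-x'\|_1$. So, if $z,z'\in[0,1]^{d+1}$ and $\|z-z'\|_1\le\delta$,

$$\mathbb E(\mathbb K_n(z)-\mathbb K_n(z'))^2\le C\Big(\frac1n+\delta+\sum_{r\ge1}(\delta\wedge\eta_r)\Big).\tag{5}$$

Under (A), the last sum tends to zero with $\delta$.

#### 4.1.2. CLT for the finite dimensional distributions

Only (A) is used here. We first show that $n^{-1/2}\sum_{i=1}^nZ_i$ tends to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\sum_i\operatorname{cov}(Z_0,Z_i)$. The blocks are arranged as in a Cantor set, a device taken from [16]. Set

$$m=\lfloor\log_2\sqrt n\rfloor,\qquad\rho_n=\sup_{r\ge n^{1/4}}r\eta_r,\qquad g=n^{1/4}\vee\sqrt{n\rho_n},\qquad g_j=\lceil(3/2)^jg\rceil .$$

Then $\rho_n\to0$ and $G:=\sum_{0\le j<m}2^{m-j-1}g_j\le2^{m+2}g=o(n)$. Let $p=\lfloor2^{-m}(n-G)\rfloor$, so that $2^mp\sim n$ and $p\le2\sqrt n$.

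Let $E_0=\{1,\dots,p\}$. Let $E_{j+1}$ consist of $E_j$ followed, after $g_j$ omitted integers, by a translate of $E_j$. The set $E_m$ is contained in $\{1,\dots,n\}$ and omits $o(n)$ of its points. By (4), it suffices to study the sum over $E_m$.

Fix $t$, and let $\varphi_j$ be the characteristic function at $t$ of $n^{-1/2}\sum_{i\in E_j}Z_i$. Applying (1) to sines and cosines gives $|\varphi_{j+1}-\varphi_j^2|\le C|t|2^jp\,n^{-1/2}\eta_{g_j}$. Therefore

$$|\varphi_m-\varphi_0^{2^m}|\le\sum_{j<m}2^{m-j-1}|\varphi_{j+1}-\varphi_j^2|\le C|t|\sqrt n\sum_{j<m}\frac{\rho_n}{g_j}\le C|t|\sqrt{\rho_n}\to0.$$

Now $\varphi_0^{2^m}$ corresponds to a sum of $2^m$ independent variables whose total variance tends to $\sigma^2$. By (4), the sum of their fourth moments is $2^mn^{-2}o(p^3)=o(1)$. Lyapunov's theorem proves the claim.

Finally, take $0=s_0<\dots<s_k\le1$ and one such sum on each range $(ns_{l-1},ns_l]$, each with its own linear combination. By (4), we may delete the last $\lceil\sqrt n\rceil$ terms of each sum. By (1), the joint characteristic function then factorizes up to $O(\sqrt n\,\eta_{\lceil\sqrt n\rceil})=o(1)$. Hence the finite dimensional distributions of $\mathbb K_n$ converge to those of $\mathbb K$.

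#### 4.1.3. Tightness

In this section $n$, $T$ and $K$ are powers of 2. The dyadic interval of length $T$ and rank $b$ is $\{(b-1)T+1,\dots,bT\}$, and $[n]=\{1,\dots,n\}$.

Let $Q=(0,1]^d$. A *box* is a possibly empty product $\prod_j(a_j,b_j]\subset Q$. For a box $A$ and $0\le k\le d$, let $\mathcal R_k(A)$ consist of the empty set and of the boxes $R\subset A$ whose last $d-k$ sides are those of $A$. Let $P$ be the law of $\mathbf Y_0$. For an interval of integers $I$, set $S_I=\sum_{i\in I}(\delta_{\mathbf Y_i}-P)$ and

$$\omega_{A,k}(I)=\max_{I'\subset I}\ \sup_{R\in\mathcal R_k(A)}|S_{I'}(R)|,\qquad h_{n,k}(A)=\frac{\mathbb E\,\omega_{A,k}([n])}{\sqrt n},\qquad H_n=\max_{T\le n}h_{T,d}(Q),$$

where $I'$ runs over subintervals. The suprema can be restricted to countable families, so they are measurable. We write $\omega_A=\omega_{A,d}$.

The function $I\mapsto\omega_{A,k}(I)$ is nondecreasing, subadditive and at most $|I|$. Also $H_n\ge H_1=1$, and

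$$\omega_A(I)\le\sum_{i\in I}\big(\mathbf 1_A(\mathbf Y_i)+P(A)\big).\tag{6}$$

Throughout, $A_1,\dots,A_M$ are arbitrary disjoint boxes. Our aim is to bound the average of the $h_{n,d}(A_m)$ by a negative power of $M$, uniformly in $n$. Proposition 1 does this without suprema. Proposition 2 controls short time intervals, and Proposition 3 controls maxima over several boxes. Proposition 4 then frees the coordinates one at a time.

**4.1.3.1. Fixed boxes.**

**Proposition 1.** *With $\kappa=1/(4d+10)$,*
$$\frac1M\sum_m\mathbb E|S_{[n]}(A_m)|\le C\sqrt n\,M^{-\kappa}.$$

*Proof.* Fix an integer $L\ge1$ and let $p_T=\mathbb P(\sup_R|S_{[T]}(R)|>T/L)$, where $R$ runs over all boxes. Each box lies between two boxes of the grid of mesh $1/(4dL)$ whose $P$-measures differ by at most $1/(2L)$. So the event defining $p_T$ forces $|S_{[T]}(R)|>T/(2L)$ for one of at most $CL^{2d}$ grid boxes. The indicator of a box is a signed sum of $2^d$ indicators of quadrants, so (4) gives

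$$\sum_TTp_T\le CL^{2d+4}\sum_T\Big(\frac1T+\frac1{T^2}\sum_{r\le T}r^2\eta_r\Big)\le CL^{2d+4}.\tag{7}$$

Let $I,I'$ be dyadic intervals of length $T$ whose ranks differ by at least 2. Put $X_m=S_I(A_m)$ and $X_m'=S_{I'}(A_m)$, and denote by a bar the projection on $[-T/L,T/L]$. Since $\sum_m|X_m|\le2T$, $|X_m'|\le T$ and $\mathbb EX_m=0$,

$$\sum_m\mathbb E|X_mX_m'-\bar X_m\bar X_m'|\le4T^2p_T,\qquad\sum_m(\mathbb E\bar X_m)^2\le2T^2p_T.$$

By (1), $|\operatorname{cov}(\bar X_m,\bar X_m')|\le2^{d+1}T^2\eta_T/L$. Hence

$$\sum_m\mathbb EX_mX_m'\le CT^2(M\eta_T/L+p_T).\tag{8}$$

Now expand $\sum_m\mathbb ES_{[n]}(A_m)^2$ as a sum over pairs $(i,j)$. The pairs with $|i-j|\le1$ contribute at most $3n$. For any other pair, consider the largest $T$ for which the dyadic intervals of length $T$ containing $i$ and $j$ have ranks differing by at least 2. These ranks differ by 2 or 3. This partitions the remaining pairs into products $I\times I'$ as above, at most $4n/T$ of them for each $T$. By (7), (8) and (A),

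$$\sum_m\mathbb ES_{[n]}(A_m)^2\le Cn(M/L+L^{2d+4}).$$

Take $L=\lceil M^{1/(2d+5)}\rceil$ and apply the Cauchy–Schwarz inequality. □

**4.1.3.2. Short time intervals.** For $R=\prod(a_j,b_j]$, put $R^{-\delta}=\prod(a_j+\delta,b_j-\delta]$ and $R^{+\delta}=Q\cap\prod(a_j-\delta,b_j+\delta]$. Their $P$-measures differ from $P(R)$ by at most $2d\delta$.

**Lemma 4.2.** *Let $I,I'$ be dyadic intervals of length $T$ whose ranks differ by at least 2. For $y>0$,*

$$\frac1M\sum_m\mathbb P\big(\omega_{A_m}(I)\wedge\omega_{A_m}(I')>y\big)\le\mathbb P\big(\omega_Q([T])>y/4\big)^2+\frac{64d^2\,T\varepsilon_T^2}{\sqrt M\,y^2}.$$

*Proof.* For $x\in Q^T$, let $\omega_A(x)$ be the value of $\omega_A([T])$ when the sample equals $x$. Let $N(x)$ be the number of $m$ with $\omega_{A_m}(x)>y$, and let $\mathcal G=\{x\in Q^T:\omega_Q(x)\le y/4\}$. If $\mathcal G$ is empty, the lemma is trivial. Otherwise we claim that

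$$\|x-x'\|_1\ge\frac{N(x)\,y^2}{32dT}\qquad\text{for all }x'\in\mathcal G.\tag{9}$$

Put $\delta=y/(8dT)$. Suppose $\omega_{A_m}(x)>y$. Then, for some box $R\subset A_m$ and some subinterval of $[T]$, the centered count of the $x_i$ in $R$ is above $y$ or below $-y$.

In the first case, compare it with the count of the $x_i'$ in $R^{+\delta}$. At least $y-y/4-2d\delta T=y/2$ indices satisfy $x_i\in R$ and $x_i'\notin R^{+\delta}$. In the second case, likewise, at least $y/2$ indices satisfy $x_i'\in R^{-\delta}$ and $x_i\notin R$.

All these indices have $\|x_i-x_i'\|_1\ge\delta$. Each occurs for at most two values of $m$, because $A_m$ must contain $x_i$ or $x_i'$. This proves (9).

Define $f(x)=\sqrt M\wedge\big(32dTy^{-2}\operatorname{dist}(x,\mathcal G)\big)$, with the $\|\cdot\|_1$ distance. Since $N(x)$ is an integer at most $M$, (9) gives $f\ge\sqrt N$. The number of $m$ for which the event in the lemma occurs is therefore at most $f(\mathbf Y_I)f(\mathbf Y_{I'})$, where $\mathbf Y_I=(\mathbf Y_i)_{i\in I}$. Finally, $\mathbb Ef(\mathbf Y_I)\le\sqrt M\,\mathbb P(\mathbf Y_I\notin\mathcal G)$, and Lemma 4.1(a) bounds the covariance of the two factors by $64d^2\sqrt M\,T^2\eta_T/y^2$. □

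For $K\le n$, let $I_1,\dots,I_K$ be the dyadic intervals of length $n/K$ in $[n]$, which we call *blocks*. Set $\Delta_A=\max_{b\le K}\omega_A(I_b)$.

**Proposition 2.** *We have*

$$\Big(\frac1M\sum_m\mathbb E\Delta_{A_m}^{3/2}\Big)^{2/3}\le C\sqrt n\,\big(\gamma_nM^{-1/4}+K^{-1/10}H_n\big),\qquad\|\omega_Q([n])\|_{3/2}\le C\sqrt n\,H_n.$$

*Proof.* As in [1, 2], we bound a fluctuation by minima of pairs of fluctuations. Let $\zeta_{A,T}$ be the maximum of $\omega_A(I)\wedge\omega_A(I')$ over the pairs of dyadic intervals of length $T$ in $[n]$ whose ranks differ by 2, 3, 4 or 5. There are at most $4n/T$ such pairs, and $\zeta_{A,T}=0$ if there is none.

Start with the family consisting of one block $I_b$, and repeat the following step. Halve all the intervals of the family. Keep a half that maximizes $\omega_A$, together with its neighbours among the halves, and discard the others.

The family always consists of at most three consecutive intervals. At length $T$, at most four intervals are discarded, and each has $\omega_A\le\zeta_{A,T}$. Stopping at length 1, we get from subadditivity and $\zeta_{A,T}\le T$ that

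$$\Delta_A\le3+4\sum_{T<n/K}\zeta_{A,T}\le Cn^{1/4}+4\sum_{n^{1/4}\le T<n/K}\zeta_{A,T}.\tag{10}$$

Let $W_n=\max_{T\le n}T^{-1/2}\|\omega_Q([T])\|_{3/2}$, which is finite, and let $V_n=H_n^{2/5}W_n^{3/5}\ge1$. Markov's inequality, used once at order 1 and once at order $3/2$, gives for $T\le n$

$$\mathbb P(\omega_Q([T])>y/4)^2\le32\,T^{5/4}(V_n/y)^{5/2}.$$

Let $A$ be drawn uniformly from $A_1,\dots,A_M$, independently of $\mathbf Y$. By Lemma 4.2,

$$\mathbb P(\zeta_{A,T}>y)\le C\Big(\frac{\sqrt n\,(T/n)^{1/10}V_n}{y}\Big)^{5/2}+C\Big(\frac{\sqrt n\,M^{-1/4}\varepsilon_T}{y}\Big)^2.$$

Both exponents exceed $3/2$, so $\|\zeta_{A,T}\|_{3/2}\le C\sqrt n\,((T/n)^{1/10}V_n+M^{-1/4}\varepsilon_T)$. Insert this in (10), and use $n^{-1/4}\le K^{-1/10}V_n$:

$$\|\Delta_A\|_{3/2}\le C\sqrt n\,(\gamma_nM^{-1/4}+K^{-1/10}V_n).\tag{11}$$

Apply (11) with $M=K=1$ and $A_1=Q$, at every dyadic sample size up to $n$. As $(\gamma_n)$ is bounded, we get $W_n\le CH_n^{2/5}W_n^{3/5}$. Hence $W_n\le CH_n$ and $V_n\le CH_n$, and both assertions follow. □

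**4.1.3.3. Maxima over several boxes.** For $K\le n$, define

$$\mathcal E(n,K,M)=\gamma_nM^{-1/4}+K^{-1/10}H_n+K^6\varepsilon_{n/K}^2M^{-1/2}.$$

The next result adapts the inequality of Hoffmann-Jørgensen [14].

**Proposition 3.** *Let $q\ge2$, $\Lambda\ge1$ and $1\le k\le d$ be integers. Suppose that each $A_m$ is partitioned into boxes $J_{m1},\dots,J_{m\Lambda}$. Then*

$$\frac1{M\sqrt n}\sum_m\mathbb E\max_l\omega_{J_{ml},k}([n])\le\frac{18qd\,\Lambda^{1/q}}{M}\sum_m\max_lh_{n,k}(J_{ml})+C_{q,\Lambda}\,\mathcal E(n,K,M),$$

*where $C_{q,\Lambda}$ depends only on $q,\Lambda,d,\eta$.*

*Proof.* The letter $J$ stands for any of the $M\Lambda$ boxes $J_{ml}$.

*Step 1: smoothing.* Let $\delta=1/(K\sqrt n)$ and $\chi_R=\delta^{-1}\int_0^\delta\mathbf 1_{R^{-t}}\,dt$. This function is $\delta^{-1}$-Lipschitz, and $\mathbf 1_{R^{-\delta}}\le\chi_R\le\mathbf 1_R$. Define $\tilde\omega_J$ like $\omega_{J,k}$, with $\int\chi_R\,dS_{I'}$ in place of $S_{I'}(R)$. Let

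$$\beta_J=\#\{i\in[n]:\mathbf Y_i\in J\setminus J^{-\delta}\}+2dn\delta,\qquad\text{so that}\qquad\mathbb E\beta_J\le4d\sqrt n/K.$$

For $I\subset[n]$ we have

$$\tilde\omega_J(I)\le\omega_{J,k}(I)+\beta_J,\qquad\omega_{J,k}(I)\le(2d+1)(\tilde\omega_J(I)+\beta_J).\tag{12}$$

For the first inequality, let $R\in\mathcal R_k(J)$ and $t\le\delta$. Shrinking only the first $k$ sides of $R$ by $t$ gives an element of $\mathcal R_k(J)$, which differs from $R^{-t}$ by a subset of $J\setminus J^{-\delta}$.

For the second, $\chi_R\le\mathbf 1_R$ gives $S_{I'}(R)\ge-\tilde\omega_J(I)-2dn\delta$ for all $R\in\mathcal R_k(J)$. Moreover $S_{I'}(J)\le\tilde\omega_J(I)+\beta_J$. As $J\setminus R$ is a disjoint union of at most $2d$ elements of $\mathcal R_k(J)$, the upper bound on $S_{I'}(R)$ follows by subtraction.

*Step 2: separated fluctuations.* A *run* is a union of consecutive blocks. Runs are *separated* if at least one block lies between any two of them. Let $G_J$ be the maximum of $\min_{l\le q}\tilde\omega_J(L_l)$ over all separated runs $L_1,\dots,L_q$. Empty maxima are 0.

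Starting from the left, take the shortest run with $\tilde\omega_J>G_J$, skip one block, and start again. This produces at most $q-1$ runs. By minimality, each has $\tilde\omega_J\le G_J+\max_b\tilde\omega_J(I_b)$. What remains at the right end has $\tilde\omega_J\le G_J$. Thus $\tilde\omega_J([n])\le qG_J+2q\max_b\tilde\omega_J(I_b)$. For $J=J_{ml}$, (12) then gives

$$\omega_{J,k}([n])\le9qd\,(G_J+\Delta_{A_m}+\beta_J).\tag{13}$$

*Step 3: the tail of $G_J$.* Fix $y>0$ and put $\phi_J(I)=1\wedge(\tilde\omega_J(I)/y)$, with $\phi_J(\emptyset)=0$. For $0\le b\le K$, let $\Phi_{J,j}(b)$ be the maximum of $\prod_{l\le j}\phi_J(L_l)$ over separated runs $L_1,\dots,L_j$ contained in $I_1\cup\dots\cup I_b$. Let $\Psi_J(b)=\phi_J(I_{b+2}\cup\dots\cup I_K)$. Since $\Phi_{J,j}$ is nondecreasing and $\Psi_J$ is nonincreasing,

$$\Phi_{J,j+1}(K)\le\max_b\Phi_{J,j}(b)\Psi_J(b)\le\sum_{b=1}^K\big(\Phi_{J,j}(b)-\Phi_{J,j}(b-1)\big)\Psi_J(b).$$

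We have $\mathbb E\Psi_J(b)\le\mathbb E\Phi_{J,1}(K)\le1\wedge(\mathbb E\tilde\omega_J([n])/y)$. Taking expectations and iterating over $j$, we obtain

$$\mathbb P(G_J>y)\le\mathbb E\Phi_{J,q}(K)\le\big(\mathbb E\tilde\omega_J([n])/y\big)^q+e_J(y),\tag{14}$$

where

$$e_J(y)=\sum_{j=1}^{q-1}\sum_{b=1}^K\big|\operatorname{cov}\big(\Phi_{J,j}(b)-\Phi_{J,j}(b-1),\Psi_J(b)\big)\big|.$$

When the sample changes from $x$ to $x'$, each of $\Phi_{J,j}(b)$ and $\Psi_J(b)$ changes by at most

$$\frac1{\delta y}\sum_i\|x_i-x_i'\|_1\,\mathbf 1\{x_i\in J\text{ or }x_i'\in J\}.$$

The boxes $J$ are disjoint, so these bounds add up to at most $2\|x-x'\|_1/(\delta y)$. For each $j$ and $b$, Lemma 4.1(b) therefore applies with $N=M\Lambda$, $L=4/(\delta y)$, $u+v\le n$ and $r=n/K$. As $n\eta_{n/K}=K\varepsilon_{n/K}^2$, it yields

$$\frac1M\sum_Je_J(y)\le C_{q,\Lambda}K^2\varepsilon_{n/K}M^{-1/4}n^{1/4}y^{-1/2}.\tag{15}$$

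*Step 4: integration.* Let $y_1=KH_n\sqrt n$. By (13),

$$\max_l\omega_{J_{ml},k}([n])\le9qd\Big(y_1\wedge\max_lG_{J_{ml}}+\Delta_{A_m}+\sum_l\beta_{J_{ml}}\Big)+(\omega_Q([n])-y_1)_+.$$

Take expectations and average over $m$. The mean of the last term is at most $y_1^{-1/2}\mathbb E\omega_Q([n])^{3/2}\le C\sqrt nH_nK^{-1/2}$, by Proposition 2. The terms $\Delta_{A_m}$ and $\beta_J$ contribute at most $C_{q,\Lambda}\sqrt n\,\mathcal E$, by Proposition 2 and Step 1.

For the first term, let $\mu_m=\max_l\mathbb E\tilde\omega_{J_{ml}}([n])$. By (12), $\mu_m\le\sqrt n\,(\max_lh_{n,k}(J_{ml})+4d/K)$. By (14),

$$\mathbb E\big(y_1\wedge\max_lG_{J_{ml}}\big)\le\int_0^\infty\big(1\wedge\Lambda(\mu_m/y)^q\big)\,dy+\sum_l\int_0^{y_1}e_{J_{ml}}(y)\,dy.$$

The first integral is at most $2\Lambda^{1/q}\mu_m$. By (15), the average over $m$ of the last sum is at most

$$C_{q,\Lambda}\sqrt n\,K^{5/2}\varepsilon_{n/K}M^{-1/4}H_n^{1/2}\le C_{q,\Lambda}\sqrt n\,\big(H_n/K+K^6\varepsilon_{n/K}^2M^{-1/2}\big).$$

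Collecting the terms proves the proposition. □

**4.1.3.4. Induction on the coordinates.** A *slicing* of a box in direction $j$ is a partition obtained by cutting its $j$-th side into $\Lambda$ consecutive intervals, some of which may be empty.

**Lemma 4.3.** *Let $1\le j\le k$. Every box has two slicings $(J_l)$ and $(J_l')$ in direction $j$ such that $\max_lh_{n,k}(J_l)\le\min_lh_{n,k}(J_l')$.*

*Proof.* On slices in direction $j$, the function $h=h_{n,k}$ is monotone and subadditive. By (6), it is at most $2\sqrt n$ times the width of the slice. So it is continuous in the endpoints. Let $(J_l')$ maximize $\min_lh(J_l')$, and call the maximum $\lambda$.

Let $\lambda'>\lambda$. From the left, cut off slices with $h=\lambda'$ as long as the remainder has $h>\lambda'$. By the definition of $\lambda$, this stops after at most $\Lambda-1$ cuts. So there is a slicing with $\max_lh(J_l)\le\lambda'$. Let $\lambda'\downarrow\lambda$ and use the compactness of the set of slicings. □

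Put $\theta=\kappa/10$ and $q=2/\theta$, which is an integer. Define

$$\bar h_{n,k}=\sup\ M^{\theta-1}\sum_{m=1}^Mh_{n,k}(A_m),$$

where the supremum is over all $M$ and all disjoint boxes $A_1,\dots,A_M$. By (6), $\sum_mh_{n,k}(A_m)\le2\sqrt n$, so $\bar h_{n,k}$ is finite.

**Proposition 4.** *We have $\sup_n\bar h_{n,d}<\infty$ and $\sup_nH_n<\infty$.*

*Proof.* Fix $\Lambda$, depending only on $d$, such that $36qd\,\Lambda^{-\theta/2}\le1/2$. Let $K_0\ge1$ and $r_n=K_0^{-1/10}H_n+K_0^6$. The constants $C$ below do not depend on $K_0$.

Given $A_1,\dots,A_M$, let $K$ be the power of 2 in $[K_0M^\kappa,2K_0M^\kappa)$. If $K>n$, then for every $k$

$$\frac1M\sum_mh_{n,k}(A_m)\le\frac{2\sqrt K}{M}\le Cr_nM^{-\theta}.$$

Suppose now that $K\le n$. Since $6\kappa+\theta<1/2$, and since $(\gamma_n)$ and $(\varepsilon_T)$ are bounded, we have $\mathcal E(n,K,M)\le Cr_nM^{-\theta}$.

Consider first $k=0$. A subinterval of $[n]$ consists of whole blocks and of at most two parts of blocks. Propositions 1 and 2 therefore give

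$$\frac1M\sum_mh_{n,0}(A_m)\le C\sqrt K\,M^{-\kappa}+C\mathcal E(n,K,M)\le Cr_nM^{-\theta}.$$

For $k\ge1$, apply Lemma 4.3 to each $A_m$ in direction $k$. The resulting slicings satisfy

$$\frac1M\sum_m\max_lh_{n,k}(J_{ml})\le\frac1{M\Lambda}\sum_{m,l}h_{n,k}(J_{ml}')\le(M\Lambda)^{-\theta}\bar h_{n,k}.\tag{16}$$

If $R\in\mathcal R_k(A_m)$, then $R\cap J_{ml}$ belongs to $\mathcal R_k(J_{ml})$ for all $l$, and to $\mathcal R_{k-1}(J_{ml})$ for all but at most two values of $l$. Thus

$$\omega_{A_m,k}\le\sum_l\omega_{J_{ml},k-1}+2\max_l\omega_{J_{ml},k}.$$

By Proposition 3, (16) and the choice of $\Lambda$,

$$\frac1M\sum_mh_{n,k}(A_m)\le M^{-\theta}\big(\Lambda\bar h_{n,k-1}+\tfrac12\bar h_{n,k}+Cr_n\big).$$

Taking suprema over the families, we get $\bar h_{n,0}\le Cr_n$ and $\bar h_{n,k}\le2\Lambda\bar h_{n,k-1}+Cr_n$. Hence $\bar h_{n,d}\le Cr_n$. As $r_n$ is nondecreasing in $n$,

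$$H_n\le\max_{T\le n}\bar h_{T,d}\le C\big(K_0^{-1/10}H_n+K_0^6\big).$$

Choose $K_0$ so that $CK_0^{-1/10}\le1/2$. Then $H_n$ is bounded, and so is $\bar h_{n,d}$. □

**4.1.3.5. Oscillation of the empirical process.** Let $\Lambda$ now be arbitrary. By Lemma 4.3 and Proposition 4, $Q$ has in each direction $j$ a slicing $(J_l^j)_{l\le\Lambda}$, depending on $n$, with $\max_lh_{n,d}(J_l^j)\le C\Lambda^{-\theta}$. Put

$$O_n=\frac1{\sqrt n}\Big(\Delta_Q+\sum_{j=1}^d\max_l\omega_{J_l^j}([n])\Big).$$

Propositions 2, 3 and 4, with $M=1$, give

$$\mathbb EO_n\le C\Lambda^{-\theta/2}+C_{q,\Lambda}\big(\gamma_n+K^{-1/10}+K^6\varepsilon_{n/K}^2\big).$$

Let $\tau>0$. Since $\gamma_n\to0$ and $\varepsilon_T\to0$, we can fix $\Lambda$, and then $K$, so that $\limsup_n\mathbb EO_n\le\tau$.

Consider any large sample size $N$, and let $n$ be the power of 2 with $n/2<N\le n$. Divide $[0,1]^{d+1}$ into at most $K\Lambda^d$ cells, according to the block containing $1\vee\lfloor Ns\rfloor$ and the slice containing each coordinate $x_j$. The value $x_j=0$ is attached to the first nonempty slice. Changing one coordinate at a time shows that the oscillation of $\mathbb K_N$ on each cell is at most $\sqrt2\,O_n$.

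For every pair of cells that contains a pair of points at distance at most $\delta$, fix one such pair of points. Applying (5) to these pairs, we get

$$\mathbb E\sup_{\|z-z'\|_1\le\delta}|\mathbb K_N(z)-\mathbb K_N(z')|\le2\sqrt2\,\mathbb EO_n+C(K\Lambda^d)^2\Big(\frac1N+\delta+\sum_r(\delta\wedge\eta_r)\Big)^{1/2}.$$

Let $N\to\infty$, then $\delta\to0$, then $\tau\to0$. This proves asymptotic equicontinuity. Together with Section 4.1.2, it gives convergence in $\ell^\infty([0,1]^{d+1})$ to a continuous version of $\mathbb K$; see [21, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]. □

### 4.2. Proof of theorem 2

Conditions (A) and (B) are unaffected when $\eta$ is halved. By example 1, it is therefore enough to construct sequences that satisfy (2). We may take $d=1$, since (2) is preserved when the same independent i.i.d. uniform coordinates are appended to $Y$ and $Y^*$.

#### 4.2.1. Failure of (A)

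Here the process stays constant over long periods, a classical mechanism for mixing sequences (see [11]).

We may assume $\eta_1\le1$. Let $(L_m)_{m\in\mathbb Z}$ be i.i.d. with $\mathbb P(L_0=l)=(\eta_{l-1}-\eta_l)/l$ for $l\ge2$. The remaining mass, at least $1/2$, is put at 1. Then $\mathbb E(L_0\mathbf 1\{L_0>r\})=\eta_r$ for $r\ge1$. Hence $\mathbb EL_0<\infty$ and $\mathbb EL_0^2\ge\sum_r\eta_r=\infty$.

Let $(\Theta_m)$ be i.i.d. uniform and independent of $(L_m)$. Put

$$m(i)=\min\{m\le i:m+L_m>i\},\qquad Y_i=\Theta_{m(i)}.$$

The minimum exists by the Borel–Cantelli lemma, and $Y$ is stationary with uniform marginal. Define $Y_i^*$ in the same way, using only $m\ge1$. Then (2) holds, because

$$\mathbb P(Y_i\ne Y_i^*)\le\sum_{m\le0}\mathbb P(L_0>i-m)=\mathbb E(L_0-i)_+\le\eta_i.$$

Let $N_m=\#\{i\in\mathbb Z:m(i)=m\}$ and $N_{m,n}=\#\{1\le i\le n:m(i)=m\}$. The event $\{m+L_m\le0\text{ for all }m<0\}$ has probability $\prod_{l\ge1}\mathbb P(L_0\le l)>0$. It is independent of $L_0$, and on it $N_0=L_0$. So $\mathbb EN_0^2=\infty$.

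For each $l$, we have $\sum_mN_{m,n}^2\ge\sum_{m=1}^{n-l}N_m^2\mathbf 1\{L_m\le l\}$. By the ergodic theorem, it follows that $v_n:=n^{-1}\sum_mN_{m,n}^2\to\infty$ almost surely.

Given $(L_m)$, the variable $2\sqrt nB_n(1/2)$ is the sum of the $N_{m,n}$ with independent symmetric signs. The Paley–Zygmund inequality gives $\mathbb P(B_n(1/2)^2\ge v_n/8)\ge1/12$. This proves (i).

#### 4.2.2. Failure of (B)

We perturb an i.i.d. sequence by rare random points that attract the observations falling near them. An attraction of range $w$ moves an observation with probability $w$, but carries it across a given threshold with probability only of order $w^2$.

*The ranges.* Replacing $\eta_r$ by $\eta_r\wedge r^{-1}$ replaces $\varepsilon_T$ by $\varepsilon_T\wedge1$, and (3) still fails. So we may assume $\eta_r\le1/r$. There are $a>0$ and infinitely many powers $n\ge4$ of 4 with $\sum_{\sqrt n\le T\le n}\varepsilon_T\ge8a$.

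For such an $n$, set $b_T=\eta_T-\eta_{2T}$ for dyadic $T\in[\sqrt n,n)$, and $b_n=\eta_n$. Then $\eta_T=\sum_{T\le T'\le n}b_{T'}$, with $T'$ dyadic, so

$$8a\le\sum_{\sqrt n\le T\le T'\le n}\sqrt{T/T'}\,\sqrt{T'b_{T'}}\le4\sum_{\sqrt n\le T\le n}\sqrt{Tb_T}.$$

For these $T$, put $w(s)=\sqrt{nb_T/T}$ when $T/2<s\le T$. Put $w(s)=0$ for all other integers $s$. Then $w\le1$ and $\sum_sw(s)\ge a\sqrt n$. After multiplying $w$ by a constant at most 1, we have

$$\sum_sw(s)=a\sqrt n,\qquad\frac1n\sum_{s\ge r}w(s)^2\le\tfrac12\,\eta_{r\vee\sqrt n}\,\mathbf 1\{r\le n\}.$$

Choose such integers $n_1<n_2<\cdots$ growing so fast that $\eta_{\sqrt{n_{k+1}}}\le\eta_{n_k}/2$ and $\sum_kan_k^{-1/2}\le1/8$. Let $w_k$ be the corresponding functions. Summing a geometric series from the first $k$ with $n_k\ge r$, we get

$$\sum_k\frac1{n_k}\sum_{s\ge r}w_k(s)^2\le\eta_r,\qquad r\ge1.\tag{17}$$

*The process.* Take independent variables $U_i$, $\Theta_{k,m}$ and $\xi_{k,m}$, for $i,m\in\mathbb Z$ and $k\ge1$. The $U_i$ and $\Theta_{k,m}$ are uniform on $[0,1)$, and $\xi_{k,m}$ is Bernoulli with mean $1/n_k$. Writing $\langle\cdot\rangle$ for the fractional part, define

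$$D_{i,k,m}=\xi_{k,m}\,\langle U_i-\Theta_{k,m}\rangle\,\mathbf 1\{\langle U_i-\Theta_{k,m}\rangle<w_k(i-m)\},\qquad Y_i=\big\langle U_i-\max_{k,m}D_{i,k,m}\big\rangle.$$

For fixed $i$, the $D_{i,k,m}$ are independent of each other and jointly independent of $U_i$. Moreover

$$\sum_{k,m}\mathbb P(D_{i,k,m}>0)=\sum_kan_k^{-1/2}\le1/8.\tag{18}$$

So the maximum is attained, and $Y$ is stationary with uniform marginal.

For $i\ge1$, define $Y_i^*$ by restricting the maximum to $m\ge1$. This sequence is independent of $(Y_i)_{i\le0}$. Two translates of an arc of $\mathbb R/\mathbb Z$, by $D$ and by $D^*$, have a symmetric difference of length at most $2|D-D^*|$. Hence, by (17),

$$\mathbb P\big(\mathbf 1\{Y_i\le t\}\ne\mathbf 1\{Y_i^*\le t\}\big)\le2\sum_k\sum_{m\le0}\mathbb ED_{i,k,m}=\sum_k\frac1{n_k}\sum_{s\ge i}w_k(s)^2\le\eta_i.$$

This is (2).

*The jump.* Fix $k$, and put $n=n_k$ and $\mu=a\sqrt n$. With probability at least $1/2$, some $m\in\{1,\dots,n\}$ has $\xi_{k,m}=1$. Condition on the value of the first such $m$. This preserves the independence of the underlying variables, and it does not increase the mean of any other $\xi$.

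Let $N$ be the number of $i$ with $D_{i,k,m}>0$. All these indices lie in $\{1,\dots,2n\}$. The variable $N$ is a sum of independent Bernoulli variables with total mean $\mu$. So $N\ge3\mu/4$ with conditional probability at least $1-16/\mu$.

Let $N'$ be the number of these indices for which another $D_{i,k',m'}$ is positive. By (18), its conditional mean is at most $\mu/8$. So $N'\le\mu/4$ with conditional probability at least $1/2$.

The remaining $N-N'$ indices all satisfy $Y_i=\Theta_{k,m}$. Therefore, with probability at least $1/4-o(1)$ as $k\to\infty$, the process $B_{2n}$ has a jump of size at least $\mu/(2\sqrt{2n})\ge a/3$. This proves (ii). Convergence to a continuous process would force the largest jump to tend to zero in probability, so it is excluded. □

**Remark 3.** If (A) holds and (B) fails, this $B_n$ has no limit at all in the Skorohod space. By Section 4.1.2 and (5), a limit of $B_n(\cdot,1,\dots,1)$ would be Gaussian, càdlàg and continuous in probability. The oscillation function of such a process is deterministic [15], hence zero, and the limit would be continuous.

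### 4.3. Proof of corollary 1

Call the sequence $\mathbf X$ and its marginal cdfs $F_j$. Let the $V_{i,j}$ be i.i.d. uniform and independent of $\mathbf X$, and set

$$Y_{i,j}=F_j(X_{i,j}-)+V_{i,j}\big(F_j(X_{i,j})-F_j(X_{i,j}-)\big).$$

Then $Y_{i,j}$ is uniform and $X_{i,j}=F_j^{-1}(Y_{i,j})$ almost surely [19].

Given $V$, the event $\{\mathbf Y_i\le s\}$ says that $\mathbf X_i$ belongs to a product of lower half-lines, each open or closed, possibly empty or equal to $\mathbb R$. The indicator of such a set is a pointwise limit of indicators of closed quadrants. So (1) holds for $\mathbf Y$ conditionally on $V$. The conditional means of the two functions in (1) involve disjoint sets of the $V_{i,j}$, and are thus independent. Hence $\mathbf Y$ satisfies $\mathcal D(\eta)$.

The sequential process of $\mathbf X$ at $(s,x)$ equals that of $\mathbf Y$ at $(s,F_1(x_1),\dots,F_d(x_d))$. Theorem 1 and the continuous mapping theorem conclude the proof. □

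### 4.4. Proof of theorem 3

By Section 4.3, $\mathbf Y$ satisfies $\mathcal D(\eta)$. By Theorem 1, its empirical process converges in $\ell^\infty([0,1]^d)$ to the continuous centered Gaussian process $\mathbb B$. This process vanishes at $(1,\dots,1)$ and wherever a coordinate is zero. Bücher and Volgushev [4, Corollary 2.5] prove that such a convergence, together with the stated assumption on the partial derivatives, implies the convergence of the empirical copula process to $\mathbb G$. □
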